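\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}

\title{An elementary proof of the ODE characterization of entropic optimal
transport with linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Hiew, Nenna and Pass: for discrete
marginals, the dual solutions of entropic optimal transport form a smooth curve,
which is the unique solution of an initial value problem for an ordinary
differential equation (ODE). The cost, the number of marginals and the additional
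linear constraints are arbitrary. The proof rests on one exact identity between
two solutions, obtained from the scalar mean value theorem. It uses neither the
implicit function theorem, nor the Cauchy--Lipschitz theorem, nor any uniform
convexity estimate.
\end{abstract}

\section{Introduction}

Let $\mu^1,\dots,\mu^n$ be probability measures on sets $X^1,\dots,X^n$, and let
$c$ be a cost function on $X=X^1\times\dots\times X^n$. Optimal transport asks for
a coupling $\ga$ of the $\mu^i$ for which $\int_X c\,d\ga$ is as small as
possible; see \cite{Santambrogio,Villani} for background. In variants such as
martingale transport, $\ga$ must also satisfy extra linear constraints
\cite{Zaev}. In computations one often passes to the \emph{entropic
regularization} \cite{Cuturi}, whose objective is
\[
 \int_X \ep c\,d\ga+\eta H_{\mu^1\otimes\dots\otimes\mu^n}(\ga).
\]
Here $H$ is the relative entropy and $\eta>0$ is fixed. As $\ep$ increases from
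$0$ to $1$, this moves from pure entropy minimization to regularized transport
with cost $c$.

Hiew, Nenna and Pass \cite[Theorem 3.2]{HNP} proved that, for finite $X$, the dual
solution $\varphi(\ep)$ is smooth in $\ep$ and is characterized by an ODE. Their
proof has four parts. Redundant constraints are removed by an induction on the
columns of the constraint matrix; the dual objective is shown to be uniformly
convex on compact sets; the implicit function theorem gives smoothness; and the
Cauchy--Lipschitz theorem, applied on a ball containing the curve, gives
uniqueness. Similar tools are used for pairwise multi-marginal costs in \cite{NP},
for unbalanced transport in \cite{NPT}, and for semi-discrete problems in
\cite{NOP,CNOP}. For general linear programs, the curve was studied earlier by
Cominetti and San Mart\'in \cite{CSM}; see also \cite{STVR} for its geometry.

The purpose of this note is to prove the theorem of \cite{HNP} more simply; see
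Theorem \ref{thm:main}. The ODE can be written as $\varphi'=L(\ga)$, where $\ga$
is the current coupling and $L$ is an explicit rational map. We show that the
increments of the curve satisfy the same equation \emph{exactly}, with slightly
different weights:
\[
 \varphi(\ep+h)-\varphi(\ep)=h\,L(w),\qquad \|w-\ga(\ep)\|\le |h|\,\|c\|/\eta .
\]
Both assertions come from a single identity, and they hold for steps $h$ of any
size. Taking $h=0$ shows that the dual solution is unique, and letting $h\to0$
gives differentiability together with the ODE. Conversely, the ODE conserves the
constraints, so it has no other solution. Thus nothing has to be localized, and no
bound on the potentials, the Hessian or the Lipschitz constant of the vector field
is required. The induction on columns is not needed either.

The ingredients are classical. Linearizing an increment by the mean value theorem
is a step in Dini's proof of the implicit function theorem (see \cite{KP}), and
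our bound on $w-\ga$ is the usual monotonicity estimate for a strongly convex
problem. Conservation of the residual along the differentiated equation is the
principle of Davidenko's continuation method \cite{Davidenko,AG}. The map $L$ is
the weighted least squares map familiar from penalty and interior point methods.
The existence criterion in Lemma \ref{lem:reduction} is well known for log-linear
models \cite{Birch,Haberman}. Our contribution is the observation that, for this
problem, one identity supplies uniqueness, continuity and differentiability at
once, so that the general theorems can be dispensed with.

Section \ref{sec:problem} sets up the problem and its dual, and Section
\ref{sec:ode} proves the theorem. Section \ref{sec:cost}, which is not part of the
proof, uses the same notation to recover the second derivative of the optimal cost
computed in \cite{HNP}.

\section{Optimal transport with linear constraints}\label{sec:problem}

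\subsection{The discrete problem}

We follow the notation of \cite{HNP}. Each $X^i$ is finite and is the support of
$\mu^i$. After enumerating $X=\{x_1,\dots,x_m\}$, we regard functions and measures
on $X$ as vectors in $\R^m$, with the Euclidean norm $\|\cdot\|$. In particular
$c\in\R^m$, and all entries of $\bmu=\mu^1\otimes\dots\otimes\mu^n$ are positive.

Given a subspace $Q\subset\R^m$, let $\Pi^Q$ be the set of couplings $\ga$ of the
$\mu^i$ such that $q^T\ga=0$ for all $q\in Q$. We assume that $\Pi^Q$ is nonempty.
Let $A$ be the matrix whose columns are the indicator functions of the sets
$\{x\in X: x^i=a\}$, for $1\le i\le n$ and $a\in X^i$, followed by a basis of $Q$.
Let $b$ list the corresponding masses $\mu^i(\{a\})$, followed by zeros. Then
\begin{equation}\label{eq:feasible}
 \Pi^Q=\{\ga\in\R^m:\ \ga\ge0,\ A^T\ga=b\},
\end{equation}
and the regularized problem is
\begin{equation}\label{eq:primal}
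 P(\ep)=\min_{\ga\in\Pi^Q}\ \ep c^T\ga
 +\eta\sum_{\ell=1}^m\ga_\ell\log\frac{\ga_\ell}{\bmu_\ell}.
\end{equation}

\subsection{The dual problem}

Write $A_\ell$ for the $\ell$th row of $A$. The dual problem is to minimize, over
$\varphi$, the function
\begin{equation}\label{eq:dual}
 \Phi(\varphi,\ep)=-b^T\varphi+\eta\sum_{\ell=1}^m\Gamma_\ell(\varphi,\ep),
 \qquad\text{where}\quad
 \Gamma_\ell(\varphi,\ep)=\exp\Big(\frac{A_\ell\varphi-\ep c_\ell}{\eta}\Big)\bmu_\ell .
\end{equation}
This function is convex in $\varphi$, with gradient
$\nabla_\varphi\Phi=A^T\Gamma-b$. Therefore
\begin{equation}\label{eq:opt}
 \varphi\text{ minimizes }\Phi(\cdot,\ep)
 \quad\Longleftrightarrow\quad A^T\Gamma(\varphi,\ep)=b .
\end{equation}
In that case $\Gamma(\varphi,\ep)\in\Pi^Q$ by \eqref{eq:feasible}, so its entries
lie in $(0,1]$.

The first part of the next lemma is the normalization under which the theorem is
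stated in \cite{HNP}. The second part concerns the existence of minimizers, which
is presupposed there.

\begin{lemma}\label{lem:reduction}
Keep only a maximal linearly independent set of columns of $A$, and the
corresponding entries of $b$.
\begin{enumerate}
\item[(i)] This changes neither the set \eqref{eq:feasible} nor the range of
$\Phi(\cdot,\ep)$.
\item[(ii)] If $\Phi(\cdot,\ep)$ has a minimizer for one $\ep\in\R$, then it has
one for every $\ep\in\R$. This happens exactly when $\Pi^Q$ contains a coupling
with all entries positive.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\bar\ga\in\Pi^Q$. Both before and after the deletion we have $b=A^T\bar\ga$.
So the constraint reads $A^T(\ga-\bar\ga)=0$, and
\[
 \Phi(\varphi,\ep)=\sum_{\ell=1}^m f_\ell(A_\ell\varphi),\qquad
 f_\ell(t)=\eta\bmu_\ell\exp\Big(\frac{t-\ep c_\ell}{\eta}\Big)-\bar\ga_\ell t .
\]
The two sets in (i) thus depend only on the column space of $A$, which is
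unchanged.

A minimizer gives a positive element of $\Pi^Q$, by \eqref{eq:opt}. Conversely, if
$\bar\ga$ is positive then, for any $\ep$, each $f_\ell$ is bounded below and
tends to $+\infty$ as $|t|\to\infty$. As $A$ is now injective,
$\Phi(\varphi,\ep)\to+\infty$ when $\|\varphi\|\to\infty$, and the minimum is
attained.
\end{proof}

From now on this deletion has been made, so $A$ has full column rank.

\section{The ODE for the dual potentials}\label{sec:ode}

\subsection{Formulation of the equation}

For $w\in(0,\infty)^m$, let $D_w$ be the diagonal matrix with diagonal $w$. Since
$A$ is injective, $A^TD_wA$ is positive definite. Hence
\begin{equation}\label{eq:L}
 L(w)=(A^TD_wA)^{-1}A^TD_w\,c
\end{equation}
is defined and, by Cramer's rule, smooth on $(0,\infty)^m$. Differentiating
$\nabla_\varphi\Phi=A^T\Gamma-b$ gives
$D^2_{\varphi\varphi}\Phi=\frac1\eta A^TD_\Gamma A$ and
$\frac{\partial}{\partial\ep}\nabla_\varphi\Phi=-\frac1\eta A^TD_\Gamma c$. The
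vector field considered in \cite{HNP} is therefore
\begin{equation}\label{eq:field}
 -\big[D^2_{\varphi\varphi}\Phi(\varphi,\ep)\big]^{-1}
 \frac{\partial}{\partial\ep}\nabla_\varphi\Phi(\varphi,\ep)
 =L\big(\Gamma(\varphi,\ep)\big).
\end{equation}
The same map $L$ describes the difference between any two minimizers.

\begin{lemma}\label{lem:secant}
Let $\ep,h\in\R$. Suppose that $\varphi$ minimizes $\Phi(\cdot,\ep)$ and that
$\tilde\varphi$ minimizes $\Phi(\cdot,\ep+h)$. Then there is $w\in(0,1]^m$ such
that
\begin{equation}\label{eq:secant}
 \tilde\varphi-\varphi=h\,L(w)
 \qquad\text{and}\qquad
 \|w-\Gamma(\varphi,\ep)\|\le |h|\,\|c\|/\eta .
\end{equation}
\end{lemma}

\begin{proof}
Put $\ga=\Gamma(\varphi,\ep)$, $\tilde\ga=\Gamma(\tilde\varphi,\ep+h)$ and
$\de=\tilde\ga-\ga$. By \eqref{eq:opt}, $A^T\de=0$. By the mean value theorem,
$\de_\ell=w_\ell(\log\tilde\ga_\ell-\log\ga_\ell)$ for some $w_\ell$ between
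$\ga_\ell$ and $\tilde\ga_\ell$; in particular $0<w_\ell\le1$. By the definition
of $\Gamma$, this says that
\begin{equation}\label{eq:key}
 \boxed{\ \eta\,\de=D_w\big(A(\tilde\varphi-\varphi)-hc\big).\ }
\end{equation}
Multiplying \eqref{eq:key} by $A^T$ gives
$A^TD_wA(\tilde\varphi-\varphi)=hA^TD_wc$, which is the first assertion.
Multiplying it by $\de^TD_w^{-1}$ instead, and using $\de^TA=0$, gives
\[
 \eta\|\de\|^2\le\eta\,\de^TD_w^{-1}\de=-h\,\de^Tc\le|h|\,\|c\|\,\|\de\| .
\]
The second assertion follows, because $\|w-\ga\|\le\|\de\|$.
\end{proof}

\subsection{Well-posedness of the equation}

We can now prove \cite[Theorem 3.2]{HNP}, which is the case $I=[0,1]$ of the
following statement. The only hypothesis is that the initial value exists.

\begin{theorem}\label{thm:main}
Let $\phi_0$ be a minimizer of $\Phi(\cdot,0)$. Then $\Phi(\cdot,\ep)$ has a
unique minimizer $\varphi(\ep)$ for every $\ep\in\R$, and the curve
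$\ep\mapsto\varphi(\ep)$ is $C^\infty$. On any interval $I$ containing $0$, it is
the unique differentiable solution of
\begin{equation}\label{eq:ode}
 \begin{cases}
 \dfrac{d\varphi}{d\ep}(\ep)
 =-\big[D^2_{\varphi\varphi}\Phi(\varphi(\ep),\ep)\big]^{-1}
 \dfrac{\partial}{\partial\ep}\nabla_\varphi\Phi(\varphi(\ep),\ep),\\[2mm]
 \varphi(0)=\phi_0 .
 \end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Minimizers exist by Lemma \ref{lem:reduction}, and they are unique by
\eqref{eq:secant} with $h=0$. Now apply \eqref{eq:secant} to $\varphi(\ep)$ and
$\varphi(\ep+h)$. As $h\to0$ we have $w\to\Gamma(\varphi(\ep),\ep)$, and so
\[
 \frac{\varphi(\ep+h)-\varphi(\ep)}{h}=L(w)\longrightarrow
 L\big(\Gamma(\varphi(\ep),\ep)\big).
\]
Thus $\varphi$ is differentiable and, by \eqref{eq:field}, solves \eqref{eq:ode}.
Since $L\circ\Gamma$ is smooth, the equation shows that $\varphi\in C^k$ implies
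$\varphi\in C^{k+1}$ for each $k\ge0$. Hence $\varphi\in C^\infty$.

Conversely, let $\xi$ be any differentiable solution of \eqref{eq:ode} on $I$, and
put $g(\ep)=\Gamma(\xi(\ep),\ep)$. Then $\xi'=L(g)$, so the chain rule and
\eqref{eq:L} give
\[
 \eta\,(A^Tg)'=A^TD_g\big(AL(g)-c\big)=0 .
\]
Therefore $A^Tg(\ep)=A^Tg(0)=b$ for all $\ep\in I$. By \eqref{eq:opt}, $\xi(\ep)$
minimizes $\Phi(\cdot,\ep)$, that is, $\xi(\ep)=\varphi(\ep)$.
\end{proof}

\begin{remark}\label{rem:primal}
The coupling $\ga(\ep)=\Gamma(\varphi(\ep),\ep)$ is the unique solution of
\eqref{eq:primal}; in particular, $\phi_0$ corresponds to the element of $\Pi^Q$
of least relative entropy. Indeed, by \eqref{eq:dual}, the primal objective at any
$\pi\in\Pi^Q$ equals
\[
 b^T\varphi(\ep)+\eta\sum_{\ell=1}^m\pi_\ell\log\frac{\pi_\ell}{\ga_\ell(\ep)} .
\]
By Jensen's inequality the sum is nonnegative, and it vanishes only for
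$\pi=\ga(\ep)$. This also shows that
$P(\ep)=b^T\varphi(\ep)=\eta-\Phi(\varphi(\ep),\ep)$.
\end{remark}

\begin{remark}
When $Q=\{0\}$ we have $\phi_0=0$, since $\Gamma(0,0)=\bmu\in\Pi^Q$. For general
$Q$, the existence of $\phi_0$ does not follow from $\Pi^Q\neq\emptyset$. For
example, the only martingale coupling of the uniform measure on $\{0,1\}$ with
itself is the diagonal one, so by Lemma \ref{lem:reduction} there is no dual
minimizer. In such a case, first delete from $A$, $c$ and $\bmu$ the rows on which
every element of $\Pi^Q$ vanishes. This does not alter \eqref{eq:primal}, and an
average of finitely many elements of $\Pi^Q$ is positive on all remaining rows.
The proofs above then apply word for word.
\end{remark}

\section{The second derivative of the optimal cost}\label{sec:cost}

Write $\ga=\ga(\ep)$ and $r=c-A\varphi'(\ep)$. The ODE says that $A^TD_\ga r=0$.
In other words, $r$ is the component of $c$ orthogonal, in $L^2(\ga)$, to the
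column space of $A$. By Remark \ref{rem:primal} and \eqref{eq:opt}, we have
$P'(\ep)=-\frac{\partial\Phi}{\partial\ep}(\varphi(\ep),\ep)=c^T\ga$. Since
$\eta\ga'=-D_\ga r$, it follows that
\begin{equation}\label{eq:second}
 P''(\ep)=-\frac1\eta\,c^TD_\ga r=-\frac1\eta\sum_{\ell=1}^m\ga_\ell\,r_\ell^2 .
\end{equation}

Take $n=2$, $Q=\{0\}$ and $\ep=0$, and let $\E$ denote expectation under
$\ga(0)=\mu^1\otimes\mu^2$. The column space of $A$ consists of the functions
$u(x^1)+v(x^2)$, and
\[
 r=c-\E[c\,|\,x^1]-\E[c\,|\,x^2]+\E[c],
\]
as in Hoeffding's decomposition \cite{Hoeffding}. To check this, note that the
right side differs from $c$ by such a function, and that both of its conditional
expectations vanish. Then \eqref{eq:second} becomes
\[
 -\eta P''(0)=\E[r^2]=\E[cr]
 =\E[c^2]-\E\big[\E[c\,|\,x^1]^2\big]-\E\big[\E[c\,|\,x^2]^2\big]+\E[c]^2 .
\]
This is formula (4.10) of \cite{HNP}. Its sign, deduced in \cite[Remark 4.1]{HNP}
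from the concavity of $P$, can be read off here from the expression $\E[r^2]$.

\end{document}
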